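# Optimal Regret for Learning and Selecting Users in Reliability-aware Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In residential demand response, an aggregator repeatedly calls a subset of $n$ users, whose response probabilities are unknown, so that the total load reduction tracks a target $D$. Li, Hu and Li modeled this task as a combinatorial bandit and proved a regret bound of order $n^3\epsilon_0^{-2}\log T$, where $\epsilon_0$ measures the robustness of the optimal subset. They left open the dependence on $n$, the dependence on $\epsilon_0$, and lower bounds. We address all three questions with an algorithm, CUCB-Split, that needs one sort per step. Its regret is $O(D^2+n\epsilon_0^{-1}\log T)$. More precisely, on instances with ranking gap at least $\Delta$ and target margin at least $\delta$, the minimax regret is of order

$$D^2+\min\Big\{\sqrt{nDT},\ \frac n\Delta\log\Big(e+\frac{\Delta^2DT}{n}\Big)\Big\}+\min\Big\{\sqrt{DT},\ \frac D\delta\Big\}$$

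whenever $1\le D\le n/4$, $T\ge n/D$ and $\Delta,\delta\le 1/32$. The upper and lower bounds differ by an absolute constant. For time-varying targets bounded by $\bar D$, the same algorithm attains the optimal order $\bar D^2+\sqrt{n\bar DT}$ in this range, without gap assumptions.

## 1 Introduction

A demand response (DR) program is useful to the grid only if it delivers roughly the load reduction that was requested. Residential users are free to ignore a DR signal, and the aggregator does not know how often each of them will do so. It must therefore learn which users are dependable while keeping the total response near the target.

Li, Hu and Li (2020) formulated this task as a combinatorial multi-armed bandit (CMAB) whose loss is the squared deviation from the target. Their algorithm CUCB-Avg ranks users by upper confidence bounds and decides how many to call from sample averages. Their main result (Theorem 2 there) states that, for a fixed target $D$ and any exploration parameter $\alpha>2$,

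$$\mathrm{Regret}(T)\le M\Big(\Big\lceil\frac{n}{\lceil 2D\rceil}\Big\rceil+\frac{2n}{\alpha-2}\Big)+\frac{\alpha Mn\log T}{2\epsilon_0^2},\qquad M=\max\{D^2,(n-D)^2\}\ge \frac{n^2}4 .$$

They asked whether the cubic dependence on $n$ and the quadratic dependence on $1/\epsilon_0$ can be reduced, and what lower bounds hold.

### 1.1 Our Contributions

We give an algorithm, CUCB-Split, that reduces the coefficient of $\log T$ from $n^3/\epsilon_0^2$ to $n/\epsilon_0$ on every instance. We also show that $\epsilon_0$ combines two different difficulties. Identifying the best users has a cost that grows like $\log T$. Deciding how many users to call has a cost that stays bounded in $T$. We determine both costs, and the cost of starting with no information, up to absolute constants (Theorem 2).

For time-varying targets, Li, Hu and Li obtained a bound of order $n^2\sqrt{T\log T}$ plus gap-dependent terms. We replace it by the gap-free bound $O(\bar D^2+n+\sqrt{n\bar DT})$, which is also tight (Theorem 3).

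Two observations drive the upper bounds. First, the regret caused by a wrong ranking is at most twice the regret of a linear fractional knapsack problem (Lemma 1). Second, suppose that indices never increase and that each estimate is frozen while it is in use. Then the estimation error of the selected total is a martingale *in the order of priority*, although the selection is adaptive (Lemma 3).

### 1.2 Related Work

*Combinatorial multi-armed bandits.* The standard analyses of CUCB assume linear or monotone rewards (Kveton et al. 2015, Chen et al. 2016), and the present loss is neither. For linear rewards with $K\le n/2$ plays, the minimax order is $\sqrt{nKT}$ (see Zimmert et al. 2019). Ye et al. (2025) come within a factor $\log K$ of it with an index policy. Luedtke et al. (2019) give asymptotically optimal policies for a per-round budget with *known* costs, whereas our target is filled by the unknown probabilities themselves. Generic methods for structured bandits (Combes et al. 2017) aim at the best coefficient of $\log T$ on a fixed instance as $T\to\infty$. They do not give the finite-time dependence on $n$ and $D$.

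*Learning-based demand response.* The model, its offline solution and the design that first ranks and then counts are due to Li, Hu and Li (2018, 2020). Jain and Gujar (2020) study user selection with private costs and incentive constraints. Chen, Nie and Li (2020) study contextual load maximization under a budget. We know of no earlier bounds for the present model that are tight in $n$ and $D$.

*Borrowed techniques.* Our confidence radius is that of MOSS (Audibert and Bubeck 2009), which Ye et al. (2025) also adapt to semi-bandits. Geometrically growing stages appear in UCB2 (Auer et al. 2002). The exchange step in Lemma 6 follows the analysis of polymatroid semi-bandits (Kveton et al. 2014). The bias of adaptively collected averages is studied by Nie et al. (2018) and Shin et al. (2019), and Auer (2002) separates samples to restore independence. The running minimum of an index appears in Weber (1992). Lemma 3 is inspired by preemptive priority queues, in which a class of jobs is unaffected by the classes below it.

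**Notations.** Let $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. We write $A\triangle B$ for the symmetric difference, and $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. For $x,\gamma\ge0$, let $\langle x\rangle_\gamma=x\,\mathbf 1\{x\ge\gamma\}$. This truncation is nondecreasing in $x$ and satisfies

$$\langle x+y\rangle_\gamma\le2\langle x\rangle_{\gamma/2}+2\langle y\rangle_{\gamma/2}.\tag{1}$$

## 2 Problem Formulation

There are $n$ users, also called arms, and $T$ time steps. The responses $X_{t,i}\sim\mathrm{Bern}(p_i)$ are independent, and $p\in[0,1]^n$ is unknown. The targets $D_1,\dots,D_T$ form an arbitrary deterministic sequence. At time $t$ the aggregator sees $D_t$, selects $S_t\subseteq[n]$, observes $\{X_{t,i}\}_{i\in S_t}$, and pays $L_t(S_t)=(\sum_{i\in S_t}X_{t,i}-D_t)^2$.

Put $b_t=D_t-1/2$ and $P(S)=\sum_{i\in S}p_i$. Then $\mathbb EL_t(S)=\ell_t(S)+D_t-1/4$, where

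$$\ell_t(S)=(P(S)-b_t)^2-\sum_{i\in S}p_i^2 .\tag{2}$$

For $i\notin S$ it follows that

$$\ell_t(S\cup\{i\})-\ell_t(S)=2p_i\,(P(S)-b_t).\tag{3}$$

The regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^TR_t,\qquad R_t=\ell_t(S_t)-\min_S\ell_t(S).$$

By (3), the empty set is optimal if $D_t\le1/2$, and $[n]$ is optimal if $D_t\ge n$, whatever $p$ is. Such steps can be played without regret and their feedback discarded. We therefore assume $1/2<D_t\le\bar D\le n$. The aggregator knows $T$ and $\bar D$. For a fixed target we take $\bar D=D$ and drop the subscript $t$.

## 3 Algorithm Design

We first recall the offline solution and bound the cost of using a wrong ranking. We then describe the online algorithm.

### 3.1 Offline Optimization

For the analysis only, label the arms so that $p_1\ge\dots\ge p_n$, and let $P_m=P([m])$. Let $k_t$ be the smallest $m$ with $P_m>b_t$, or $n$ if there is none. Note that $P_{k_t}\le b_t+1\le2\bar D$.

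**Theorem 1** (Li, Hu and Li 2020, Theorem 1). *The set $[k_t]$ minimizes $\ell_t$.*

Fix a target and an order $\pi$ of the arms. Let $H_i$ be the sum of $p_j$ over the arms $j$ that precede $i$ in $\pi$, and define

$$S^\pi=\{i:H_i\le b\},\qquad z^\pi_i=\min\{p_i,(b-H_i)_+\}.$$

Thus $S^\pi$ is the prefix of $\pi$ chosen with knowledge of $p$, and $z^\pi$ fills a knapsack of capacity $b$ fractionally in the order $\pi$. The order $1,\dots,n$ gives the set $[k]$ and a vector that we call $z^*$.

**Lemma 1.** *For every order $\pi$, we have $\ell(S^\pi)-\ell([k])\le2\sum_ip_i(z_i^*-z_i^\pi)$.*

*Proof.* If $P_n\le b$, both sides vanish. Otherwise let $j$ be the last arm of $S^\pi$. Then $P(S^\pi)-b=p_j-z_j^\pi$, the other arms of $S^\pi$ have $z_i^\pi=p_i$, and the remaining arms have $z_i^\pi=0$. Hence (2) gives

$$\ell(S^\pi)=\sum_i(z_i^\pi)^2-2\sum_ip_iz_i^\pi ,$$

and the same formula holds for $[k]$ and $z^*$. Both vectors sum to $b$. Any $m$ coordinates of $z^\pi$ sum to at most $\min(b,P_m)=z_1^*+\dots+z_m^*$. So $z^*$ majorizes $z^\pi$, and therefore $\sum_i(z_i^\pi)^2\le\sum_i(z_i^*)^2$. ∎

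### 3.2 Notations for Online Algorithms

Let $\tau=\bar DT/n$. After an initialization, each arm passes through *stages* $r=0,1,2,\dots$ at its own pace. Throughout stage $r$, arm $i$ has a fixed index $U_{i,r}$ and a fixed estimate $\hat p_{i,r}$. We set $U_{i,0}=1$, and $\hat p_{i,0}$ is a single response collected during initialization.

Stage $r$ lasts for $2^{r+2}$ selections of the arm. The first half of these responses has average $\tilde p_{i,r+1}$, and the second half has average $\hat p_{i,r+1}$. Thus $\tilde p_{i,r}$ and $\hat p_{i,r}$ each average $2^r$ responses. For $r\ge1$ the index is

$$U_{i,r}=\min\{U_{i,r-1},\ \tilde p_{i,r}+\beta_r\},\qquad \beta_r=\sqrt{\frac{2\log_+(\tau/2^r)}{2^r}}.\tag{4}$$

We write $U_i(t)$ and $\hat p_i(t)$ for the values in force at time $t$, and $\hat P_t(S)=\sum_{i\in S}\hat p_i(t)$. If the $s$-th selection of an arm after initialization falls in stage $r$, then

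$$s\le4(2^{r+1}-1)<8\cdot2^r.\tag{5}$$

### 3.3 Our Proposed Online Algorithm: CUCB-Split

> **Algorithm 1: CUCB-Split**
>
> 1. **Inputs:** $T$, $\bar D$.
> 2. **Initialization (pilot).** At $t=1$, select each arm independently with probability $\bar D/n$. Let $Y$ be the total response and set $\hat\mu=(Y+2)/\bar D$.
> 3. **Initialization (sweep).** List the arms in a uniformly random order. At $t=2,3,\dots$, select the next $\lceil D_t/\hat\mu\rceil$ arms of the list, or all remaining arms if fewer are left. Record the response of arm $i$ as $\hat p_{i,0}$. Let $t_0$ be the step at which the list is exhausted, or $T$ if it never is.
> 4. **For** $t=t_0+1,\dots,T$:
>    - Rank the arms by decreasing $U_i(t)$, breaking ties by a fixed order of the arms.
>    - Select the shortest prefix $S_t$ with $\hat P_t(S_t)>b_t$, or $S_t=[n]$ if there is none.
>    - Update the index and the estimate of each arm that completes a stage.

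Each step takes $O(n\log n)$ time. Like CUCB-Avg, the algorithm ranks by optimistic indices and counts by averages.

The intuition for the changes is as follows. Suppose $k$ selected arms have $m$ samples each. If the same samples are used for ranking and for counting, the errors can align and add up to about $k/\sqrt m$. Independent errors add up to only about $\sqrt{k/m}$. Splitting the samples does not by itself give independence, because the estimates affect which arms are sampled and hence later rankings. The running minimum in (4) and the frozen stages control this feedback.

## 4 Regret analysis

This section treats a fixed target $D$. Lemmas 2–6 are stated for general targets so that Section 5 can reuse them.

### 4.1 The Main Result

For $0<\eta\le1$, let

$$\Phi(\eta)=\frac n\eta\log(e+\tau\eta^2)\ \ge n .$$

Let $\epsilon$ be the smallest *nonzero* number among $1$, the gaps $|p_i-p_k|$ for $i\in[n]$, and the distances $|P_m-b|$ for $1\le m<n$.

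When $k<n$, let $\delta_1=P_k-b$ and $\delta_2=b-P_{k-1}$. For $\Delta\in(0,1]$ and $\delta\ge0$, let $\mathcal P(\Delta,\delta)$ be the set of profiles that, after sorting, satisfy

$$k<n,\qquad p_k-p_{k+1}\ge\Delta,\qquad\min(\delta_1,\delta_2)\ge\delta .$$

With the convention $D/0=\infty$, define

$$\Psi=D^2+\min\big\{n+\sqrt{nDT},\ \Phi(\Delta)\big\}+\min\big\{\sqrt{DT},\ D/\delta\big\}.\tag{6}$$

**Theorem 2.**

*(i) For every profile $p$, CUCB-Split has $\mathrm{Regret}(T)\lesssim D^2+\Phi(\epsilon)$.*

*(ii) For every $p\in\mathcal P(\Delta,\delta)$, CUCB-Split has $\mathrm{Regret}(T)\lesssim\Psi$.*

*(iii) Let $1\le D\le n/4$, $T\ge n/D$ and $\Delta,\delta\le1/32$. Every algorithm, even one that knows $\Delta$ and $\delta$, has $\mathrm{Regret}(T)\gtrsim\Psi$ for some $p\in\mathcal P(\Delta,\delta)$.*

We discuss the theorem before proving it.

**Dependence on $n$ and $\epsilon_0$.** The general constant $\epsilon_0$ of Li, Hu and Li (2020, Appendix C) is at most $\epsilon$. In the nondegenerate case of their Proposition 1, they take $\epsilon_0=\min\{\delta_1/k,\ \delta_2/k,\ (p_k-p_{k+1})/2\}$. Since $\tau\le T$, part (i) in the first case and part (ii) in the second give

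$$\mathrm{Regret}(T)\lesssim D^2+\frac{n}{\epsilon_0}\log(e+T).$$

For example, let $D=n/4$ and let the gap and the margins be constants. The earlier bound is then of order $n^5\log T$, while (6) is of order $n^2+n\log T$.

**Role of $\Delta$ and $\delta$.** The three terms in (6) are the costs of starting, ranking and counting. The margin $\delta$ does not multiply $\log T$, and the algorithm needs to know neither $\Delta$ nor $\delta$. The condition $T\ge n/D$ in (iii) is, up to a constant, the length of the initialization of CUCB-Avg. Under this condition $n\le\sqrt{nDT}$, which gives the form stated in the abstract.

**Knowledge of $T$.** Unlike CUCB-Avg, our algorithm uses the horizon. If $T\ge3$ is unknown, one can restart the algorithm on epochs of lengths $2^{2^j}$. Summing the last display over the epochs gives $O(D^2\log\log T+n\epsilon_0^{-1}\log T)$, which still improves the earlier bound.

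**Comparison with the regret bound of classic CMAB.** On a fixed instance, the coefficient of $\log T$ has the same form as in the linear problem of selecting the best $k$ arms. The proof is in Appendix C.

**Proposition 1.** *If $k<n$, $p_k>p_{k+1}$ and $\delta_2>0$, then CUCB-Split satisfies*

$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T)}{\log T}\lesssim\sum_{l>k}\frac1{p_k-p_l}.$$

### 4.2 Proof of Theorem 2

**Proof outline:** The upper bounds have four ingredients.

1. *Initialization* costs $O(\bar D^2+n)$ (Lemma 2).
2. *Counting errors* form a martingale in the order of priority (Lemmas 3 and 4).
3. *Ranking errors* of size at least $\eta$ cost $O(\Phi(\eta))$ (Lemma 5).
4. *The regret of one step* is bounded by these two kinds of errors (Lemma 6).

The lower bound (iii) is proved in Appendix B.

**Proof details:** We first collect some elementary tools. If $\bar X_m$ averages $m$ independent $\mathrm{Bern}(q)$ variables, the inequalities of Hoeffding and Chernoff give, for $x>0$ and real $\theta$,

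$$\mathbb Ee^{\theta(\bar X_m-q)}\le e^{\theta^2/(8m)},\qquad \mathbb P(|\bar X_m-q|\ge x)\le2e^{-2mx^2},\qquad\mathbb P(\bar X_m\le q-x)\le e^{-mx^2/(2q)}.\tag{7}$$

For $c>0$ we have $2^re^{-c2^r}\le2\int_{2^{r-1}}^{2^r}e^{-cs}ds$, and so

$$\sum_{r\ge0}2^re^{-c2^r}\le2/c.\tag{8}$$

For $V\ge0$ we have $\mathbb E\langle V\rangle_\gamma=\gamma\mathbb P(V\ge\gamma)+\int_\gamma^\infty\mathbb P(V\ge x)dx$. Hence, for nonnegative variables $V_s$ and weights $w_s$,

$$\sum_sw_s\mathbb P(V_s\ge x)\le\frac K{x^2}\ \text{ for all }x>0\quad\Longrightarrow\quad\sum_sw_s\mathbb E\langle V_s\rangle_\gamma\le\frac{2K}\gamma.\tag{9}$$

Combining (7)–(9) gives

$$\sum_{r\ge0}2^r\,\mathbb E\big\langle|\bar X_{2^r}-q|\big\rangle_\gamma\le4/\gamma.\tag{10}$$

The first ingredient is proved in Appendix A.

**Lemma 2.** $\mathbb E\sum_{t\le t_0}R_t\lesssim\bar D^2+n$.

In the rest of this section, sums over $t$ range over $t_0<t\le T$. We realize the responses after the pilot by drawing an i.i.d. sequence for each arm in advance and reading one entry per selection. The averages $\tilde p_{i,r}$ and $\hat p_{i,r}$ for $r\le T$ are then defined whether or not the stage is reached. They use disjoint, fixed blocks of entries.

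Let $\mathcal G$ be the $\sigma$-field generated by the pilot, the random list and all $\tilde p_{i,r}$. It determines $t_0$ and all the indices $U_{i,r}$. Given $\mathcal G$, the errors $\xi_{(i,r)}=\hat p_{i,r}-p_i$ are independent and centered.

Order the pairs $a=(i,r)$ by decreasing $U_{i,r}$. Break ties by the algorithm's fixed order of the arms, and then by increasing $r$. We call this $\mathcal G$-measurable order $\prec$ the *order of priority*. By (4), $(i,r)\prec(i,r+1)$.

Let $J_t(a)$ indicate that $t>t_0$ and arm $i$ is in stage $r$ at time $t$. Let $I_t(a)$ indicate that, in addition, $i\in S_t$.

**Lemma 3.** *Given $\mathcal G$, the whole sequence $(J_t(a),I_t(a))_{t\le T}$ is a function of $\{\xi_{a'}:a'\prec a\}$.*

*Proof.* We use induction along $\prec$. Stage $a=(i,r)$ starts at time $t_0+1$ if $r=0$. Otherwise it starts right after the final selection in stage $(i,r-1)\prec a$. In both cases its starting time is determined by earlier pairs.

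An arm is selected exactly when the estimates of the arms ranked *ahead of it* sum to at most $b_t$. So while stage $a$ lasts,

$$I_t(a)=\mathbf 1\Big\{\sum_{a'\prec a}J_t(a')\,\hat p_{a'}\le b_t\Big\},$$

which again involves only earlier pairs. The stage ends after $2^{r+2}$ such selections, so its end is determined as well. ∎

For a $\mathcal G$-measurable set $\mathcal A$ of pairs, define

$$W_t(\mathcal A)=\max_a\Big|\sum_{a'\in\mathcal A,\ a'\preceq a}I_t(a')\,\xi_{a'}\Big|.$$

Write $W_t$ when $\mathcal A$ contains all pairs. Thus $W_t$ is the largest value of $|\hat P_t(S)-P(S)|$ over the prefixes $S$ of $S_t$.

By Lemma 3, for each fixed $t$ and given $\mathcal G$, these partial sums form a martingale indexed by $a$. Doob's $L^2$ inequality gives

$$\mathbb EW_t(\mathcal A)^2\le4\,\mathbb E\sum_{(i,r)\in\mathcal A}I_t(i,r)\,p_i2^{-r}.\tag{11}$$

Suppose also that $\mathcal A\subseteq\{(i,r):i\le h,\ 2^r\ge m\}$. Then $\sum_{\mathcal A}I_t(i,r)2^{-r}\le h/m$. By (7), the partial products of $\exp\{I_t(i,r)(\theta\xi_{(i,r)}-\theta^22^{-r}/8)\}$ over $\mathcal A$ form a supermartingale. The maximal inequality for nonnegative supermartingales, with $\theta=\pm4mx/h$, yields

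$$\mathbb P(W_t(\mathcal A)\ge x\mid\mathcal G)\le2e^{-2mx^2/h}.\tag{12}$$

**Lemma 4.** *For $0<\eta\le1$, we have $\mathbb E\sum_t\big(W_t^2+\langle W_t\rangle_\eta\big)\lesssim\Phi(\eta)$.*

*Proof.* Let $N_i$ count the selections of arm $i$ after $t_0$. The martingale above has mean zero, and $\hat P_t(S_t)\le b_t+1\le2\bar D$. Therefore

$$\mathbb E\sum_ip_iN_i=\mathbb E\sum_t\hat P_t(S_t)\le2n\tau .$$

Fix $m\ge1$. Let $W_t'$ and $W_t''$ denote $W_t(\mathcal A)$ for the pairs with $2^r\ge m$ and with $2^r<m$, respectively. If the $s$-th selection of an arm falls in a stage with $2^r\ge m$, then (5) gives $2^{-r}\le9/(s+m)$. Using (11), the inequality $p\log(1+x)\le\log(1+px)$ and Jensen's inequality, we obtain

$$\mathbb E\sum_t(W_t')^2\le36\,\mathbb E\sum_ip_i\log\Big(1+\frac{N_i}m\Big)\le36\,n\log\Big(1+\frac{2\tau}m\Big).\tag{13}$$

Since $\mathbb E|\xi_{(i,r)}|\le2^{-r/2}/2$, we also have

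$$\mathbb E\sum_tW_t''\le\sum_i\sum_{r:\,2^r<m}2^{r+2}\,\mathbb E|\xi_{(i,r)}|\le7n\sqrt m.\tag{14}$$

For $m=1$ we have $W'_t=W_t$, and

$$n\log(1+2\tau)\le n\log(1+2\tau\eta^2)+2n\log(1/\eta)\lesssim\Phi(\eta).$$

So (13) bounds the sum of $W_t^2$.

Next, $W_t\le2\max(W_t',W_t'')$ implies $\langle W_t\rangle_\eta\le2W_t''+4(W_t')^2/\eta$. Applying (13) and (14) with $m=\eta^{-2}$ bounds the sum of $\langle W_t\rangle_\eta$. ∎

We turn to ranking errors. Let $Z_i=\max_{r\le T}(p_i-U_{i,r})_+$ and $O_l(t)=(U_l(t)-p_l)_+$, and set

$$B_t(\eta)=\sum_{i\le k_t}\langle Z_i\rangle_{\eta/2}+\sum_{l\in S_t}\langle O_l(t)\rangle_{\eta/2}.$$

Note that $B_t(\eta)$ is either zero or at least $\eta/2$. If $l$ is ranked ahead of $i$ at time $t$, then $p_i-p_l\le Z_i+O_l(t)$. If moreover $p_i-p_l\ge\eta$, then (1) gives

$$p_i-p_l\le2\langle Z_i\rangle_{\eta/2}+2\langle O_l(t)\rangle_{\eta/2}.\tag{15}$$

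**Lemma 5.** *For $0<\eta\le1$ and every arm $l$,*

$$\mathbb E\sum_t\sum_{i\le k_t}\langle Z_i\rangle_{\eta/2}\le\frac{32n}\eta,\qquad\mathbb E\sum_{t:\,l\in S_t}\langle O_l(t)\rangle_{\eta/2}\lesssim\frac{\log(e+\tau\eta^2)}\eta .$$

*In particular, $\mathbb E\sum_tB_t(\eta)\lesssim\Phi(\eta)$.*

*Proof.* If $p_i=0$, then $Z_i=0$. Otherwise, $Z_i\ge x>0$ requires $\tilde p_{i,r}\le p_i-x-\beta_r$ for some $r\ge1$. By (7), (4) and (8),

$$\mathbb P(Z_i\ge x)\le\sum_{r\ge1}e^{-2^r(x^2+\beta_r^2)/(2p_i)}\le\sum_{r\ge1}\frac{2^r}\tau e^{-2^rx^2/(2p_i)}\le\frac{4p_i}{\tau x^2}.$$

Summing over $i\le k_t$ and over all $t\le T$ gives at most $8n/x^2$. The first claim follows from (9).

In stage $0$ we have $O_l(t)\le1$. In stage $r\ge1$ we have $O_l(t)\le|\tilde p_{l,r}-p_l|+\beta_r$. By (1) and (10), the second expectation is at most

$$4+\frac{128}\eta+8\sum_{r\ge1}2^r\langle\beta_r\rangle_{\eta/4}.$$

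Write $m=2^r$ and $\Lambda=\log(e+\tau\eta^2)$, so that $\log_+(\tau/m)\le\Lambda+\log_+(1/(m\eta^2))$. It follows that $\beta_r\ge\eta/4$ forces $m\le32\Lambda/\eta^2$. Using $\log y\le2\sqrt y$, it also follows that

$$m\beta_r\le\sqrt{2m\Lambda}+2m^{1/4}\eta^{-1/2}\,\mathbf 1\{m<\eta^{-2}\}.$$

Summing these two geometric series over the powers of two $m\le32\Lambda/\eta^2$ gives $O(\Lambda/\eta)$. ∎

We now bound the regret of one step $t>t_0$. The set $S_t$ is nonempty because $b_t>0$. Let $j$ be its last arm, and define

$$d_t=\big(P(S_t\setminus\{j\})-b_t\big)_++\big(b_t-P(S_t)\big)_+\mathbf 1\{S_t\ne[n]\}.$$

At most one of the two terms is positive, and the selection rule gives $d_t\le W_t$.

Let $\pi$ be the order that lists $S_t$ as ranked by the algorithm, followed by the other arms by increasing label. This order has the following property:

> (P) If $l$ precedes $i$ in $\pi$ and $i<l$, then $l\in S_t$ and the algorithm ranks $l$ ahead of $i$.

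**Lemma 6.** *For $0<\eta\le1$,*

$$R_t\le2d_t(d_t+1)+4B_t(\eta)+2\eta\kappa$$

*with $\kappa=\bar D$. For a fixed target, one may take $\kappa=0$ if $\eta\le\epsilon$, and $\kappa=1$ if $\eta\le p_k-p_{k+1}$.*

*Proof.* We first compare $S_t$ with $S^\pi$. Both are prefixes of $\pi$.

- If $S_t\supsetneq S^\pi$, each extra arm $l$ has $0<H_l-b_t\le d_t$. Also $b_t<P(S^\pi)\le P(S_t)\le b_t+d_t+1$.
- If $S_t\subsetneq S^\pi$, each missing arm $l$ has $0\le b_t-H_l\le d_t$. Also $b_t-d_t\le P(S_t)\le P(S^\pi)\le b_t+1$.

Adding the arms one at a time and using (3), we get in all cases

$$\ell_t(S_t)-\ell_t(S^\pi)\le2d_t\,P(S_t\triangle S^\pi)\le2d_t(d_t+1).\tag{16}$$

By Lemma 1, it remains to show that $\Gamma=\sum_ip_i(z_i^*-z_i^\pi)$ is at most $2B_t(\eta)+\eta\kappa$. The vectors $(z^*-z^\pi)_+$ and $(z^\pi-z^*)_+$ have the same sum $\sigma\le\bar D$, and we may assume $\sigma>0$. Put

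$$\omega_{il}=(z_i^*-z_i^\pi)_+\,(z_l^\pi-z_l^*)_+/\sigma .$$

Then $\Gamma=\sum_{i,l}\omega_{il}(p_i-p_l)$. Every row sum and column sum of $\omega$ is at most $1$, and its total is $\sigma$.

Suppose $\omega_{il}>0$, so that $i\ne l$. From $z_i^*>0$ and $z_l^*<p_l$ we get $i\le k_t\le l$. From $z_l^\pi>0$ and $z_i^\pi<p_i$ we see that $l$ precedes $i$ in $\pi$. By (P) and (15), the pairs with $p_i-p_l\ge\eta$ contribute at most $2B_t(\eta)$ to $\Gamma$.

The pairs with $0<p_i-p_l<\eta$ have total weight at most $\bar D$. If $\eta\le\epsilon$, there are no such pairs, because $p_i\ge p_k\ge p_l$. If $\eta\le p_k-p_{k+1}$, they all have $l=k$, so their total weight is at most $1$. ∎

**Proof of (i).** We claim that $B_t(\epsilon)=0$ implies $d_t=0$ or $d_t\ge\epsilon$.

Suppose $B_t(\epsilon)=0$, and let $h\le k-1$ be the number of arms with $p_i>p_k$. By (P) and (15), these $h$ arms come first in $\pi$, and every arm with $p_l<p_k$ comes after all of $[k]$. Hence the first $m$ arms of $\pi$ have total probability $P_m$ for each $h\le m\le k$. Let $s=|S_t|$.

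- If $s=k$, then $d_t=0$.
- If $s>k$, then $d_t\ge P_k-b\ge\epsilon$.
- If $s<k$, then $d_t\ge b-P_s$, which is at least $\epsilon$ unless $P_s=b$. In that case $P_s=P_{k-1}$, which forces $s\ge h$. Then $P(S_t)=b$ and $d_t=0$.

The claim gives $d_t\le\langle W_t\rangle_\epsilon+2B_t(\epsilon)$ at every step. Lemma 6 then yields $R_t\le2W_t^2+2\langle W_t\rangle_\epsilon+8B_t(\epsilon)$. Lemmas 2, 4 and 5 complete the proof. ∎

**Proof of (ii).** The bound $D^2+n+\sqrt{nDT}$ is a special case of Theorem 3 below. We prove the bound containing $\Phi(\Delta)$. Let

$$Q_t=2\langle W_t\rangle_\Delta^2+2\langle W_t\rangle_\Delta+4B_t(\Delta).$$

Lemma 6 gives $R_t\le Q_t+6\Delta$. Call a step *bad* if $Q_t>0$, and *good* otherwise. Let $N$ be the number of bad steps. Call a good step *late* if $t-t_0>2N+2$.

*Step 1: steps that are not late.* A bad step has $Q_t\ge2\Delta$, so $2\Delta N\le\sum_tQ_t$. At most $3N+2$ steps are not late. Their total regret is therefore at most $10\sum_tQ_t+12$.

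*Step 2: the regret of a good step.* At a good step, (P) and (15) show that $[k]$ is a prefix of $\pi$. Any $k-1$ arms have total probability at most $b$, and $P_k>b$, so $S^\pi=[k]$. Also $d_t\le W_t<\Delta\le p_k$. Define

$$M_t=\sum_{i\in S_t\cap[k]}(\hat p_i(t)-p_i),\qquad\zeta_t=\sum_{l\in S_t}(p_l-2\hat p_l(t))_+ .$$

If $S_t=[k]$, there is no regret. Two cases remain.

Suppose $S_t\subsetneq[k]$. Then $M_t>b-P(S_t)=d_t\ge\delta_2$. Moreover $P([k]\setminus S_t)=\delta_1+d_t<2p_k$, so exactly one arm of $[k]$ is omitted.

Suppose $S_t\supsetneq[k]$, and let $F=S_t\setminus([k]\cup\{j\})$. From $\hat P_t(S_t\setminus\{j\})\le b$ we get $-M_t\ge\delta_1+\hat P_t(F)$. Therefore $d_t=\delta_1+P(F)\le2|M_t|+\zeta_t$. Moreover $P(S_t\setminus[k])\le d_t+p_j\le2p_k$.

In both cases $|M_t|\ge\delta$. By (16), every good step satisfies

$$R_t\le8p_k\langle|M_t|\rangle_\delta+4\zeta_t.\tag{17}$$

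By (7) and (8),

$$\mathbb E\sum_t\zeta_t\le\sum_l\sum_r2^{r+2}p_l\,e^{-2^rp_l/8}\le64n .$$

*Step 3: late steps.* Let $t$ be late and put $u=t-t_0$. More than $u/2$ earlier steps were good, and each of them omitted at most one arm of $[k]$. So all arms of $[k]$, with at most one exception, have been selected more than $u/4$ times since $t_0$. By (5), their current stages lie in the $\mathcal G$-measurable set

$$\mathcal A_t=\{(i,r):i\le k,\ 2^r\ge u/32\}.$$

Thus $|M_t|$ is at most $W_t(\mathcal A_t)$ plus the absolute error of one selected arm of $[k]$. By (1), for any $\gamma>0$,

$$\langle|M_t|\rangle_\gamma\le2\langle W_t(\mathcal A_t)\rangle_{\gamma/2}+2\sum_{i\in S_t\cap[k]}\langle|\hat p_i(t)-p_i|\rangle_{\gamma/2}.$$

We sum the right side over all $t>t_0$, late or not. By (12),

$$\sum_t\mathbb P(W_t(\mathcal A_t)\ge x\mid\mathcal G)\le\sum_{u\ge1}2e^{-ux^2/(16k)}\le\frac{32k}{x^2}.$$

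Applying (9) to the first term and (10) to the second gives

$$\mathbb E\sum_{t\text{ late}}\langle|M_t|\rangle_\gamma\lesssim k/\gamma .$$

Recall that $kp_k\le P_k\le2D$. If $\delta>0$, the choice $\gamma=\delta$ shows that the first term of (17) contributes $O(D/\delta)$. In any case, the choice $\gamma=\sqrt{D/T}$ and the inequality $|M_t|\le\gamma+\langle|M_t|\rangle_\gamma$ show that it contributes $O(\sqrt{DT})$.

Together with Lemma 2, the three steps give

$$\mathrm{Regret}(T)\lesssim D^2+n+\mathbb E\sum_tQ_t+\min\{\sqrt{DT},D/\delta\}.\tag{18}$$

Finally, $\mathbb E\sum_tQ_t\lesssim\Phi(\Delta)$ by Lemmas 4 and 5. ∎

## 5 Time-varying target

When the target changes, its margins may be arbitrarily small. The following bound needs no assumption on margins or gaps.

**Theorem 3.** *For every profile $p$ and every target sequence bounded by $\bar D$, CUCB-Split satisfies*

$$\mathrm{Regret}(T)\lesssim\bar D^2+n+\sqrt{n\bar DT}.$$

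*If $1\le\bar D\le n/4$ and $T\ge n/\bar D$, every algorithm has regret of at least this order on some instance.*

**Dependence on $T$ and $n$.** Theorem 4 of Li, Hu and Li (2020) has a leading term of order $n^2\sqrt{T\log T}$. Theorem 3 removes the logarithm and replaces $n^2$ by $\sqrt{n\bar D}\le n$.

**Role of the gaps.** The earlier bound also contains a term of order $n^3\epsilon_1^{-2}\log T$, where $\epsilon_1$ is smaller than every positive gap between two users. Theorem 3 has no such term, so it remains useful when many users are nearly identical.

### 5.1 Proof of Theorem 3

Take $\eta=\min\{1,\tau^{-1/2}\}$. Since $d_t\le W_t\le\eta+\langle W_t\rangle_\eta$ and $1+\bar D\le3\bar D$, Lemma 6 gives

$$R_t\le2W_t^2+2\langle W_t\rangle_\eta+4B_t(\eta)+6\eta\bar D .$$

By Lemmas 2, 4 and 5, the regret is $O(\bar D^2+\Phi(\eta)+\eta\bar DT)$. Here $\Phi(\eta)\lesssim n+n\sqrt\tau$ and $\eta\bar DT\le n\sqrt\tau=\sqrt{n\bar DT}$.

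For the lower bound, apply Theorem 2(iii) to the constant target $\bar D$ with $\delta=0$ and $\Delta=\tau^{-1/2}/32$. ∎

## 6 Conclusion

We have determined the minimax regret of reliability-aware user selection, up to absolute constants, as a joint function of the number of users, the target, the horizon, the gap and the margin. One sorting-based algorithm attains it without knowing the gap or the margin.

The constants were not optimized, and we make no claim about empirical performance. The optimal order for targets close to $n$, or for horizons below $n/D$, remains open. It would also be useful to obtain the same rate without knowing $T$, and for targets that react to past responses.

## Appendix A. Proof of Lemma 2

Losses are nonnegative, so it suffices to bound the expected loss of the initialization. Let $\mu=P_n/n$. The pilot response $Y$ is a sum of independent Bernoulli variables with total mean $\nu=\bar D\mu\le\bar D$. The pilot therefore costs at most $\nu+(\nu-D_1)^2\le\bar D+\bar D^2$.

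For $x\in[0,1]$ we have $\mathbb Ex^Y\le e^{-\nu(1-x)}$. If $\nu>0$, this gives

$$\mathbb E\frac1{Y+1}=\int_0^1\mathbb Ex^Ydx\le\frac1\nu,\qquad\mathbb E\frac1{(Y+1)(Y+2)}=\int_0^1(1-x)\,\mathbb Ex^Ydx\le\frac1{\nu^2}.$$

Hence $\mathbb E[\mu/\hat\mu]\le1$ and $\mathbb E[\mu^2/\hat\mu^2]\le1$, and both hold trivially when $\nu=0$. Since $\mathbb E\hat\mu=\mu+2/\bar D$,

$$\mathbb E\frac{(\hat\mu-\mu)^2}{\hat\mu}=\mathbb E\hat\mu-2\mu+\mu\,\mathbb E\frac\mu{\hat\mu}\le\frac2{\bar D}.$$

Now condition on the pilot. The block sizes $s_t$ of the sweep are then fixed, with $\sum_ts_t\le n$, and each block is a uniformly random set of its size. The response $V$ of a block of size $s$ has mean $s\mu$. For $s\ge2$,

$$\mathbb E[V(V-1)]=\frac{s(s-1)}{n(n-1)}\sum_{i\ne l}p_ip_l\le s^2\mu^2 ,$$

and for $s=1$ the left side is zero. So $\mathrm{Var}(V)\le s\mu$, and the variances sum to at most $n$.

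It remains to bound the squared biases. Every block except possibly the last has $s_t=\lceil D_t/\hat\mu\rceil$. For such a block,

$$(s_t\mu-D_t)^2\le2+2D_t^2\frac{(\hat\mu-\mu)^2}{\hat\mu^2}\le2+2\bar Ds_t\frac{(\hat\mu-\mu)^2}{\hat\mu}.$$

The sum of these terms has expectation at most $6n$. For the last block,

$$(s_t\mu-D_t)^2\le D_t^2+(s_t\mu)^2\le\bar D^2+2+2\bar D^2\mu^2/\hat\mu^2,$$

which has expectation at most $3\bar D^2+2$. ∎

## Appendix B. Proof of Theorem 2(iii)

Fix an algorithm, and let $\mathcal R$ be the supremum of its regret over $\mathcal P(\Delta,\delta)$. We show that $\mathcal R$ is at least a constant times each of the three terms in (6). In this appendix the labels of the arms need not be sorted.

We use two standard facts (Lattimore and Szepesvári 2020, Theorem 14.2 and the chain-rule argument of Lemma 15.1).

- The Bretagnolle–Huber inequality: $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$.
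- The divergence between the laws of the history under $p$ and $p'$ is $\sum_i\mathbb E_p[N_i]\,\mathrm{kl}(p_i,p_i')$, where $N_i$ counts all selections of arm $i$ in that history.

Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Let $S^*$ be the optimal set of Theorem 1, and let $\lambda$ be the smallest probability in it. Completing the square in (2) gives

$$\ell(S)-\ell(S^*)=\sum_{i\in S\triangle S^*}p_i|p_i-\lambda|+\Big(P(S)-b-\frac\lambda2\Big)^2-\Big(P(S^*)-b-\frac\lambda2\Big)^2.\tag{19}$$

**Step 1: the cost of ranking.** Set

$$k=\lceil2b+1/2\rceil,\qquad q=\frac b{k-1/2},\qquad\eta=\max\Big\{\Delta,\frac1{32\sqrt\tau}\Big\}.$$

The assumptions give $D\le k\le n/2$, $1/4\le q\le1/2$ and $\eta\le1/32$.

For $A\subseteq[n-1]$ of size $k$ or $k-1$, define a profile as follows. Arms in $A$ have probability $q$, arm $n$ has probability $q-\eta$, and all other arms have probability $q-2\eta$. The optimal set is $A$ if $|A|=k$, and $A\cup\{n\}$ if $|A|=k-1$. In both cases the gap is $\eta$ and the margins are at least $q/2-\eta\ge3/32$. So these profiles lie in $\mathcal P(\Delta,\delta)$.

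Suppose $|A|=k$, and let $w=P(S\setminus A)$ and $v=q|A\setminus S|$. By (19), the regret of $S$ is at least $\eta w+(w-v)^2$. If $w\ge v/2$, the first term is at least $\eta v/2$. Otherwise the second term is at least $v^2/4\ge v/16$. In either case the regret is at least $\eta|A\setminus S|/8$.

Suppose $|A|=k-1$, and let $S$ contain $c\ge1$ arms outside $A\cup\{n\}$. By (19), the regret of $S$ is at least $3c\eta/16-\eta^2/4\ge c\eta/8$.

Now draw $A$ uniformly among the sets of size $k$, draw $l$ uniformly from $A$, and put $A'=A\setminus\{l\}$. Given $A'$, the arm $l$ is uniform on the $n-k\ge n/2$ arms of $[n-1]\setminus A'$. The two regret bounds therefore give, on average over $(A,l)$,

$$\mathbb E_A[T-N_l]\le\frac{8\mathcal R}{\eta k},\qquad\mathbb E_{A'}[N_l]\le\frac{16\mathcal R}{\eta n}.$$

The profiles $A$ and $A'$ differ only at arm $l$, and $\mathrm{kl}(q-2\eta,q)\le22\eta^2$. With $y=\eta\mathcal R/n$, the average of $\mathrm{KL}(\mathbb P_{A'},\mathbb P_A)$ is thus at most $352y$.

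By Markov's inequality, the average of $\mathbb P_{A'}(N_l>T/2)+\mathbb P_A(N_l\le T/2)$ is at most $32\mathcal R/(\eta kT)$. By the Bretagnolle–Huber and Jensen inequalities, this average is at least $\frac12e^{-352y}$. Since $kT/n\ge\tau$, we obtain

$$\tau\eta^2\le64y\,e^{352y}\le e^{416y}-1 .$$

As $\tau\eta^2\ge2^{-10}$, it follows that $\mathcal R\gtrsim\Phi(\eta)$. Either $\eta=\Delta$, or $\Phi(\eta)\ge32n\sqrt\tau\ge n+\sqrt{nDT}$. This gives the second term of (6). It also shows that $\mathcal R\gtrsim n$.

**Step 2: the cost of counting.** If $T<1024D$, then $\sqrt{DT}\le8n$ and Step 1 suffices. Otherwise let

$$\gamma=\max\{\delta,\sqrt{D/T}\}\le1/32,\qquad m=\lceil2b\rceil ,$$

so that $D\le m<n/2$. Define two profiles by

$$p^\pm_1=\dots=p^\pm_m=\frac{b\pm\gamma}m\in\Big[\frac7{32},\frac{17}{32}\Big],\qquad p^\pm_{m+1}=\frac18,$$

with all other probabilities zero. The optimal set is $[m]$ under $p^+$ and $[m+1]$ under $p^-$. Both profiles have gap at least $3/32$ and smaller margin $\gamma$, so they lie in $\mathcal P(\Delta,\delta)$.

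Under $p^-$, every set without arm $m+1$ has regret at least $\gamma/4$. Indeed, by (3), adding the missing arms of $[m]$ does not increase $\ell$, and then adding arm $m+1$ decreases it by $\gamma/4$.

Under $p^+$, every set containing arm $m+1$ has regret at least $\gamma/4$. If the set contains $[m]$, this is immediate from (3). Otherwise, replacing arm $m+1$ by a missing arm of $[m]$ decreases $\ell$ by at least $2\cdot\frac3{32}\cdot\frac6{32}\ge\gamma/4$.

The divergence between the two laws of the first $t$ steps is at most $24t\gamma^2/m$. For each $t\le D/\gamma^2\le T$, the Bretagnolle–Huber inequality therefore gives

$$\mathbb P_+(m+1\in S_t)+\mathbb P_-(m+1\notin S_t)\ge e^{-24}/2 .$$

Summing over these steps yields $\mathcal R\gtrsim D/\gamma=\min\{\sqrt{DT},D/\delta\}$.

**Step 3: the cost of starting.** If $D<8$, then $D^2\le2n$ and Step 1 suffices. Otherwise consider two profiles. The first is a profile from Step 1 with $|A|=k$, so all its probabilities are at most $1/2$. In the second, $\lceil D\rceil$ arms have probability $b/(\lceil D\rceil-1/2)\in[7/8,1]$, and the other arms have probability $3/4$.

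Both profiles lie in $\mathcal P(\Delta,\delta)$ and satisfy $P(S^*)=b+\lambda/2\in[D-1/2,D]$. By (19), the regret of a set $S$ is at least $(P(S)-P(S^*))^2$.

If $|S|\le1.6D$, then $P(S)\le0.8D$ under the first profile. If $|S|>1.6D$, then $P(S)\ge1.2D$ under the second. So every set has regret at least $(D/8)^2$ under one of the two profiles. The law of $S_1$ does not depend on the profile, and hence $\mathcal R\ge D^2/128$. ∎

## Appendix C. Proof of Proposition 1

Let $\Delta=p_k-p_{k+1}$ and $\delta=\min(\delta_1,\delta_2)>0$. For $l\ge k$, let $g_l=\max\{\Delta,p_k-p_l\}$.

The proof of (18) uses $B_t(\Delta)$ in two ways: through (15) for pairs $i\le k\le l$, and through the fact that $B_t(\Delta)$ is zero or at least $\Delta/2$. For such pairs, $p_i-p_l\ge\Delta$ implies $p_i-p_l\ge g_l$, so (15) holds with $\eta=g_l$. Thus (18) remains true when $B_t(\Delta)$ in $Q_t$ is replaced by

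$$B_t'=\sum_{i\le k}\langle Z_i\rangle_{\Delta/2}+\sum_{l\in S_t,\ l\ge k}\langle O_l(t)\rangle_{g_l/2}.$$

Since $g_k=g_{k+1}$ and $\tau\le T$, Lemma 5 gives

$$\mathbb E\sum_tB'_t\lesssim\frac n\Delta+\sum_{l>k}\frac{\log(e+T)}{p_k-p_l}.$$

For the other terms of $Q_t$, define $W_t'$ and $W_t''$ as in Lemma 4, with $m=2n\Delta^{-2}\log T$. By (12), $\mathbb P(W'_t\ge\Delta/2)\le2/T$. Since $W_t'\le n$, inequalities (1) and (14) give

$$\mathbb E\sum_t\langle W_t\rangle_\Delta\le4n+14n\sqrt m .$$

Also $\langle W_t\rangle_\Delta^2\le n\langle W_t\rangle_\Delta$. On a fixed instance these terms are therefore $O(\sqrt{\log T})$, and the remaining terms of (18) are bounded in $T$. ∎
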